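\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{framed}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DRODA}{\mathsf{DRODA}}

\title{Error Propagation in Gradual Domain Adaptation\\ via Relabeled Couplings: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the main theorem of Saberi et al.\ on gradual domain adaptation by manifold-constrained distributionally robust optimization (DRO). The theorem concerns a slowly drifting sequence of distributions $P_0,\ldots,P_T$, of which only the first is labeled, and bounds the final error by a $T$-fold iterate built from a compatibility function. We derive it from one observation: changing the labels on one side of a coupling raises its cost by at most the label penalty times the probability of a change. The proof takes two paragraphs. It dispenses with the triangle inequality for the transport cost and with monotonicity of the compatibility function. The original proof uses both, although neither holds in the generality of the statement. We also show that the factor $2$ in the bound is optimal, and we shorten the analysis of the Gaussian example.
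\end{abstract}

\section{Introduction}

A classifier trained once on labeled data can be kept in service by letting it label new data and then retraining on those labels. When the data drift, the mistakes of one round enter the training set of the next, and the question is how fast they accumulate. Formally, there are distributions $P_0,\ldots,P_T$ on feature-label pairs, each within transport cost $\eta$ of its predecessor. The learner knows $P_0$ and the feature marginals of the others, and must classify well under $P_T$.

Saberi et al.\ \cite{saberi} treat this problem when every $P_i$ lies in a known family $\G$. Their algorithm, $\DRODA$, solves a robust problem around each pseudo-labeled distribution, with a radius set by the previous robust loss. Their main result \cite[Theorem 2.3]{saberi} bounds its error by $T$ iterations of the map $u\mapsto g_\lambda(2\lambda u+\eta)$. Here $\lambda$ is the cost of changing a label, and $g_\lambda$ bounds the best robust loss attainable on $\G$.

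We prove this theorem, for the same algorithm and with the same bound, from fewer ingredients. Two choices shorten the argument. First, pseudo-labeling moves no features, so we keep each coupling and only change its labels. Second, we carry the claimed bound in the radius of a ball, so that $g_\lambda$ is evaluated only at the points that occur in the conclusion. No recursion is then left to unroll.

Section \ref{sec:prev} discusses earlier work. Section \ref{sec:main} states the theorem and compares the two proofs, Section \ref{sec:gauss} treats the Gaussian model, and Section \ref{sec:conc} concludes. Complete proofs are in Appendix \ref{sec:proofs}.

\subsection{Previous Works}
\label{sec:prev}

Kumar et al.\ \cite{kumar} analyze gradual self-training and obtain a bound exponential in $T$. Wang et al.\ \cite{wang} reduce the dependence on $T$ to linear, and He et al.\ \cite{he} use that analysis to construct intermediate domains. Chen et al.\ \cite{chen} and Huang et al.\ \cite{huang} give risk bounds for domains generated by flows. These results concern other algorithms.

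The closest work is \cite{saberi}, which contains the only earlier proof of the theorem that we know. The algorithm and the compatibility function are due to its authors. So is the plan, which we keep, of showing inductively that the algorithm's ball contains $P_{i+1}$ and lies in a ball around $P_i$. Our contribution is a more economical way to carry it out.

The other ingredients are standard. Shafieezadeh-Abadeh et al.\ \cite{shafiee} use a feature-plus-label cost in DRO, together with the principle that a robust value bounds the true risk once the ball contains the true distribution. Courty et al.\ \cite{courty} study transport to the pseudo-labeled law of $(X,h(X))$. The coin toss in our proof is the binary case of the usual gluing construction for couplings, and our Gaussian estimate is the easy direction of Kantorovich duality; see Villani \cite{villani}. We prove both directly.

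\subsection{Notations and Definitions}

Let $\mathcal{X}$ be the feature space and $\{-1,+1\}$ the label set. For $p,q\ge1$, $\lambda>0$ and distributions $P,Q$ on $\mathcal{X}\times\{-1,+1\}$, put
\begin{equation}
\W(P,Q)=\W^q_{p,\lambda}(P,Q)\triangleq
\inf\ \E\left[\|X-X'\|_p^q+\lambda\one\{y\ne y'\}\right],
\end{equation}
where the infimum is over couplings $(X,y,X',y')$ with $(X,y)\sim P$ and $(X',y')\sim Q$. As in \cite{saberi}, no $q$th root is taken.

Let $\mathcal{H}=\{h_\theta:\theta\in\Theta\}$ be a family of measurable binary classifiers, and write $R(P,\theta)\triangleq\E_P[\ell(y,h_\theta(X))]$ for the risk. The loss $\ell$ may be the $0$--$1$ loss used in \cite{saberi}, or any loss with
\begin{equation}
\label{eq:loss}
\ell(y,y')\ge\one\{y\ne y'\}.
\end{equation}
The original proof also relies on \eqref{eq:loss}, when it bounds the probability of a wrong pseudo-label by the risk. Proposition \ref{prop:sharp} shows that this normalization cannot be dropped.

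\section{The Proposed Proof: Error Propagation via Relabeled Couplings}
\label{sec:main}

Fix a family, or manifold, $\G$ of distributions. No structure is assumed on it. We recall two definitions from \cite{saberi}.

\begin{definition}[Restricted Wasserstein Ball]
For $r\ge0$ and any distribution $P$, not necessarily in $\G$, let
\[
\B_r(P)\triangleq\{Q\in\G:\W(P,Q)\le r\}.
\]
\end{definition}

\begin{definition}[Compatibility]
\label{def:comp}
A function $g_\lambda:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$ is a \emph{compatibility function} for $\G$ and $\mathcal{H}$ if
\[
\inf_{\theta\in\Theta}\ \sup_{Q\in\B_r(P)}R(Q,\theta)\le g_\lambda(r)
\qquad\text{for all }P\in\G\text{ and }r\ge0.
\]
\end{definition}

The algorithm is displayed below. The convention $\Delta_{-1}=0$ turns its initialization into an ordinary round. As in \cite{saberi}, the minima are taken to be attained. Ties may be broken arbitrarily.

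\begin{framed}
\noindent\textbf{Algorithm 1} ($\DRODA$, \cite{saberi}). Set $\widehat P_0=P_0$ and $\Delta_{-1}=0$. For $i=0,\ldots,T-1$:
\begin{enumerate}
\item Let $\Delta_i$ be the minimum, and $\theta_i$ a minimizer, of
\[
\theta\longmapsto\sup\big\{R(Q,\theta):Q\in\B_{\eta+\lambda\Delta_{i-1}}(\widehat P_i)\big\}.
\]
\item Let $\widehat P_{i+1}$ be the law of $(X,h_{\theta_i}(X))$, where $X$ has the feature marginal of $P_{i+1}$.
\end{enumerate}
Return $\theta^*=\theta_{T-1}$.
\end{framed}

We state the theorem in a form suited to induction. Its last assertion is \cite[Theorem 2.3]{saberi}.

\begin{theorem}[Error Propagation]
\label{thm:main}
Let $\lambda>0$, $p,q\ge1$, $\eta\ge0$ and $T\ge1$. Let $g_\lambda$ be a compatibility function for $\G$ and $\mathcal{H}$, and put $F(u)=g_\lambda(2\lambda u+\eta)$. Suppose that $P_0,\ldots,P_T\in\G$ satisfy $\W(P_i,P_{i+1})\le\eta$ for $0\le i<T$. Then, for any numbers $u_0,\ldots,u_T\ge0$ with $u_{i+1}\ge F(u_i)$,
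\begin{equation}
\label{eq:all}
R(P_{i+1},\theta_i)\le\Delta_i\le u_{i+1}\qquad(0\le i<T).
\end{equation}
In particular, the choice $u_i=F^{\circ i}(\Delta_0)$, where $F^{\circ i}$ is the $i$-fold iterate, gives
\begin{equation}
\label{eq:main}
R(P_T,\theta^*)\le F^{\circ T}\Big(\inf_{\theta\in\Theta}\ \sup_{Q\in\B_\eta(P_0)}R(Q,\theta)\Big).
\end{equation}
\end{theorem}

The proof opens Appendix \ref{sec:proofs}. Passing from true labels to pseudo-labels, and then back, gives
\[
P_{i+1}\in\B_\eta(P_i)\subseteq\B_{\eta+\lambda\Delta_{i-1}}(\widehat P_i)\subseteq\B_{\eta+2\lambda u_i}(P_i),
\]
and the two ends of this chain give the two inequalities in \eqref{eq:all}. The original proof has four steps that we no longer need.

\begin{itemize}
\item It estimates $\W(\widehat P_i,P_i)$ by a marginal term plus an infimum over couplings of conditional label laws. We never estimate this distance.

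\item It applies the triangle inequality for $\W$ twice. That inequality fails for $q>1$: equally labeled point masses at $0,1,2$ have costs $1$, $1$ and $2^q$. The two instances needed are true, but require their own justification. Our proof uses no property of the feature cost beyond its being nonnegative and measurable.

\item It gives the first round a separate argument. For us, that round is the case in which no label changes.

\item It unrolls the recursion $\Delta_i\le F(\Delta_{i-1})$ by asserting that $g_\lambda$ is increasing. Definition \ref{def:comp} does not imply this, since any function above a compatibility function is again one. One can repair the step by passing to the least compatibility function, comparing iterates, and accounting for the difference between $T-1$ and $T$ iterations. We never compare two values of $g_\lambda$, and we obtain \eqref{eq:main} directly.
\end{itemize}

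Two details of the statement deserve comment. The condition $u_1\ge F(u_0)$ is used only to obtain $\Delta_0\le u_1$, so the proof also gives the bound $F^{\circ(T-1)}(\Delta_0)$. Also, \cite{saberi} defines compatibility for $r>0$ and then uses it at $r=0$ as well. Requiring it only for $r>0$ does not affect \eqref{eq:main} when $g_\lambda$ is positive, as assumed there. Indeed, the radius $2\lambda u_i+\eta$ can then vanish only if $i=0$ and $\Delta_0=0$, in which case $\Delta_0\le u_1$ is automatic.

A constant sequence $u_i$ yields a bound independent of $T$, with no series to sum.

\begin{corollary}[Elimination of Error Propagation, \cite{saberi}]
\label{cor:const}
In the setting of Theorem \ref{thm:main}, suppose that $g_\lambda(r)\le\alpha+\beta r$ for all $r\ge0$, where $\alpha,\beta\ge0$ and $2\lambda\beta<1$. Then
\[
R(P_T,\theta^*)\le\frac{\alpha+\beta\eta}{1-2\lambda\beta}.
\]
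\end{corollary}

Taking $\beta=1/(3\lambda)$ and running the algorithm with $\eta=\max_i\W(P_i,P_{i+1})$ recovers \cite[Corollary 2.4]{saberi}. The next result shows that the factor $2$, which pays for the passage to pseudo-labels and back, cannot be reduced.

\begin{proposition}[Sharpness]
\label{prop:sharp}
For the $0$--$1$ loss, \eqref{eq:main} can hold with equality, and it can fail if the factor $2$ in $F$ is replaced by any $\kappa\in[0,2)$. For each $c\in(0,1)$, \eqref{eq:main} can fail for the loss $c\,\one\{y\ne y'\}$.
\end{proposition}

\section{Theoretical Guarantees on Gaussian Generative Models}
\label{sec:gauss}

The principal example of \cite{saberi} also has a short treatment. Fix $L,\sigma>0$. Under $P_\mu$, let $y$ be uniform on $\{-1,+1\}$ and let $X\mid y\sim\mathcal{N}(y\mu,\sigma^2I_d)$. Take $\G=\{P_\mu:\|\mu\|_2\ge L\}$, the classifiers $h_w(x)=\operatorname{sign}\langle w,x\rangle$ with $\|w\|_2=1$, the $0$--$1$ loss, and $(p,q)=(2,1)$. Put
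\[
b\triangleq e^{-L^2/(18\sigma^2)}.
\]

Theorem 3.1 of \cite{saberi} states an error bound of $b$ for $\eta\le L/3$ and every $\lambda$. This needs a qualification. The laws $P_\mu$ and $P_{-\mu}$ have the same feature marginal and satisfy $\W(P_\mu,P_{-\mu})\le\lambda$, while the errors of any classifier on the two sum to $1$. So no guarantee below $1/2$ is possible when $\lambda\le\eta$.

The appendix of \cite{saberi} in fact assumes $\lambda\le L/(12b)$ and replaces $R$ by $\widetilde R\triangleq\min\{R,1-R\}$, the error up to a global change of sign. Case (i) below covers that version. Case (ii) treats the ordinary error and the unmodified algorithm.

\begin{theorem}
\label{thm:gauss}
In Definition \ref{def:comp} and Algorithm 1, use the risk $\rho$, where either
\[
\text{\rm(i)}\ \ \rho=\widetilde R,\qquad\text{or}\qquad
\text{\rm(ii)}\ \ \rho=R\ \text{ and }\ \lambda\ge L\ge6\sigma.
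\]
Then the function equal to $b$ on $[0,L/2]$ and to $1$ elsewhere is a compatibility function. If moreover $\eta\le L/3$ and $\lambda\le L/(12b)$, then $\rho(P_T,\theta^*)\le b$ for every $T\ge1$ and every sequence $P_0,\ldots,P_T\in\G$ with $\W(P_i,P_{i+1})\le\eta$.
\end{theorem}

The proof integrates one test function in each case. This replaces the sequence of relaxed transport problems in \cite[Lemma A.2]{saberi}.

\section{Conclusions}
\label{sec:conc}

The error propagation theorem for $\DRODA$ follows from relabeling a coupling, once in each direction. The argument covers every exponent $q\ge1$ and every compatibility function, and the factor $2$ that it produces is optimal. Bounds independent of $T$, including the Gaussian one, reduce to finding a single number $u$ with $F(u)\le u$. We have not considered the finite-sample results of \cite{saberi} or its results on expandable distributions.

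\appendix

\section{Proofs for the Theorems and Corollaries}
\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $P\approx_\delta\widehat P$ if some random triple $(X,y,\hat y)$ has $(X,y)\sim P$, $(X,\hat y)\sim\widehat P$ and $\Pr(y\ne\hat y)\le\delta$. This relation is symmetric, and it implies
\begin{equation}
\label{eq:relabel}
\B_r(P)\subseteq\B_{r+\lambda\delta}(\widehat P)\qquad\text{for all }r\ge0.
\end{equation}
Indeed, given any coupling $(X,y,X',y')$ of $P$ and $Q$, draw $\hat y$ by tossing a fresh coin with the bias $\Pr(\hat y=+1\mid X,y)$ that it has in the triple. Then $(X,\hat y,X',y')$ couples $\widehat P$ and $Q$. No feature has moved, so the cost has grown by at most $\lambda\one\{y\ne\hat y\}$. Hence $\W(\widehat P,Q)\le\W(P,Q)+\lambda\delta$.

Now suppose that $P_i\approx_{\Delta_{i-1}}\widehat P_i$ and $\Delta_{i-1}\le u_i$, as is the case for $i=0$. Using \eqref{eq:relabel} once in each direction gives
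\[
P_{i+1}\in\B_\eta(P_i)\subseteq\B_{\eta+\lambda\Delta_{i-1}}(\widehat P_i)\subseteq\B_{\eta+2\lambda u_i}(P_i).
\]
The middle ball is the one that defines $\theta_i$ and $\Delta_i$. It contains $P_{i+1}$ and lies in the last ball, whose center is in $\G$. Therefore
\[
R(P_{i+1},\theta_i)\le\Delta_i\le g_\lambda(\eta+2\lambda u_i)\le u_{i+1}.
\]
By \eqref{eq:loss}, the triple $(X,y,h_{\theta_i}(X))$ with $(X,y)\sim P_{i+1}$ now shows that $P_{i+1}\approx_{\Delta_i}\widehat P_{i+1}$, and the induction continues.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:const}]
The number $u=(\alpha+\beta\eta)/(1-2\lambda\beta)$ satisfies $F(u)\le\alpha+\beta\eta+2\lambda\beta u=u$. Take $u_i=u$ in Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $c\in(0,1]$, $\ell(y,y')=c\,\one\{y\ne y'\}$, $\lambda=p=q=1$ and $\mathcal{X}=\{0,c/4\}$. Under $P$, let $X=0$ and $\Pr(y=-1)=1/4$. Let $Q$ be the point mass at $(c/4,+1)$. Take $\G=\{P,Q\}$ and $\mathcal{H}=\{h,-h\}$, where $h(0)=+1$ and $h(c/4)=-1$. Then
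\[
R(P,h)=\frac c4,\quad R(Q,h)=c,\quad R(P,-h)=\frac{3c}4,\quad R(Q,-h)=0,\quad \W(P,Q)=\frac{1+c}4.
\]
So we obtain a compatibility function by setting $g_\lambda(r)=c/4$ for $r<(1+c)/4$ and $g_\lambda(r)=3c/4$ otherwise.

Run the algorithm with $T=2$, $\eta=0$ and $P_0=P_1=P_2=P$. Round $0$ selects $h$, with $\Delta_0=c/4$. In round $1$ the ball has radius $c/4$ and is centered at the point mass at $(0,+1)$, so it contains $Q$. Whether or not it contains $P$, the unique minimizer is $-h$. Thus $R(P_2,\theta^*)=3c/4$.

If $\kappa c<1+c$, the map $u\mapsto g_\lambda(\kappa u)$ fixes $\Delta_0=c/4$, so its iterates do not bound this risk. This covers both the case $c=1$, $\kappa<2$ and the case $c<1$, $\kappa=2$. For $c=1$ and $\kappa=2$ we have $F^{\circ2}(1/4)=3/4$, so equality holds in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Fix $P_\mu\in\G$ and put $w=\mu/\|\mu\|_2$. For the first assertion it suffices to show that $\rho(P_\nu,w)\le b$ whenever $\W(P_\mu,P_\nu)\le L/2$. Let $a=\langle w,\nu\rangle$ and $N\sim\mathcal{N}(0,\sigma^2)$. The score $y\langle w,X\rangle$ has the law of $\|\mu\|_2+N$ under $P_\mu$, and that of $a+N$ under $P_\nu$.

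Let $\psi:\mathbb{R}\to\mathbb{R}$ be $1$-Lipschitz with $|\psi(s)-\psi(-s)|\le\lambda$ for all $s$. Changing first the feature and then the label gives
\[
\psi(y\langle w,x\rangle)-\psi(y'\langle w,x'\rangle)\le\|x-x'\|_2+\lambda\one\{y\ne y'\}.
\]
Integrating against a coupling and taking the infimum, we obtain
\begin{equation}
\label{eq:test}
\E\,\psi(\|\mu\|_2+N)-\E\,\psi(a+N)\le L/2.
\end{equation}
We also use the standard tail bound $\Pr(N>t)\le\frac12e^{-t^2/(2\sigma^2)}$ for $t\ge0$.

In case (i), take $\psi(s)=|s|$. By Jensen's inequality, the first expectation in \eqref{eq:test} is at least $L$ and the second is at most $\sqrt{a^2+\sigma^2}$. Hence $a^2\ge L^2/4-\sigma^2$, and
\[
\widetilde R(P_\nu,w)=\Pr(N>|a|)\le\frac{\sqrt e}{2}\,e^{-L^2/(8\sigma^2)}\le b.
\]

In case (ii), write $s_\pm=\max\{\pm s,0\}$ and take $\psi(s)=\min\{s_+,L\}$, which is allowed because $L\le\lambda$. We have $\psi(\|\mu\|_2+N)\ge L-N_-$ and $\psi(a+N)\le a_++N_+$. So \eqref{eq:test} gives
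\[
a_+\ge L/2-\E|N|\ge L/2-\sigma\ge L/3,
\]
and $R(P_\nu,w)=\Pr(N>a)\le b$.

For the second assertion, note that $2\lambda b+\eta\le L/2$, so $F(b)=b$. Case (ii) is then Theorem \ref{thm:main} with $u_i=b$. In case (i), the proof of that theorem applies with $\widetilde R$ in place of $R$, except that its last sentence needs $R(P_{i+1},\theta_i)\le\Delta_i$. Before that sentence, negate the labels in all of $P_{i+1},\ldots,P_T$ if necessary, so that $R(P_{i+1},\theta_i)=\widetilde R(P_{i+1},\theta_i)$. This keeps these distributions in $\G$ and preserves their mutual costs and their values of $\widetilde R$. It also preserves their feature marginals, and hence the run of the algorithm. Later steps of the induction do not involve $P_0,\ldots,P_i$, so they proceed as before.
\end{proof}

\end{document}
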